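# The sample complexity of recovering variational landscapes with correlated parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational cost function with $d$ parameters, each shared by at most $L$ rotation gates, is determined by $(2L+1)^d$ samples. We ask how much any method can save on this count when a constant mean-square error is allowed. Two gates per parameter already force $\exp(d^{1/10})$ samples, on landscapes with no barren plateau or narrow gorge. With $L$ gates the bound rises to $\exp(d^{1-6/\sqrt L})$, and for polynomial sharing the Fourier grid is optimal up to a factor $1-o(1)$ in the exponent. In the other direction, we prove an uncertainty principle for narrow gorges. It implies that the cost functions of any known ansatz can be recovered from $\exp(O(L^2d/\log^2 d))$ random single-shot samples, with no sparsity assumption.

## I. Introduction

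A variational quantum algorithm (VQA) uses its quantum computer only to evaluate a cost function. If that function can be reconstructed from a modest number of evaluations, a classical surrogate can replace the device [1, 2]. Deciding when this is possible is central to the debate on quantum advantage in VQAs [3].

Fontana, Rungger, Duncan and Cîrstoiu [1] treated this as a problem in signal processing. They showed that the Discrete Fourier Transform (DFT) recovers the landscape efficiently when the gates are controlled by a constant number of parameters. They also showed that Basis Pursuit fails on narrow gorges. They then asked which landscapes are provably recoverable, and pointed to circuits with *correlated* parameters and no barren plateau.

Later guarantees cover one layer of independently rotated qubits followed by an arbitrary process [4, 5], noisy or locally scrambling circuits with independent gates [6, 7], and small patches of parameter space [8]. Other methods assume low tensor rank [9, 10] or a concentrated spectrum [11]. Hard instances are easy to build if the angles can be read reliably, for example when they take two antipodal values [5]. But a continuous angle that enters only a few gates cannot be read reliably, and the resulting noise is what makes the learning algorithms of [4, 5] work. One might therefore expect weakly correlated landscapes to be recoverable.

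Firstly, we show that this fails as soon as a parameter is used twice. As the amount of sharing grows, our lower bounds approach the cost of the DFT. They apply to every algorithm, even with adaptive and noiseless queries.

Secondly, we give polynomial-size circuits with two gates per parameter and no barren plateau that have no efficient classical surrogate, assuming that discrete logarithms are classically hard. The same construction shows that the patch radius in [8] has the optimal exponent.

Finally, we show that compression below the Fourier grid is nevertheless always possible when the sharing is bounded. Every such ansatz has a basis in which $e^{o(d)}$ coefficients describe all of its cost functions.

## II. Cost function recovery with correlated parameters

### A. Recovery with quantum queries

A *$(d,L)$-ansatz* is a family of states
$$|\psi(\theta)\rangle=V_M\,e^{-iP_M\theta_{j_M}/2}\,V_{M-1}\cdots V_1\,e^{-iP_1\theta_{j_1}/2}\,V_0|0\rangle ,$$
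where $\theta\in[0,2\pi]^d$, the $P_i$ are single-qubit Pauli operators, and each index $j$ occurs at most $L$ times. As in the DFT theorem of [1], the fixed unitaries $V_i$ are unrestricted. An observable with $\|O\|\le1$ defines the cost function
$$C_O(\theta)=\langle\psi(\theta)|O|\psi(\theta)\rangle .$$
We measure errors in the root-mean-square norm $\|\cdot\|_2$ over uniformly random $\theta$.

**Definition (Sample complexity of recovery).** Consider randomised algorithms that know the ansatz but not $O$, and query exact values of $C_O$ at adaptively chosen points. Let $m(\psi)$ be the least number of queries with which such an algorithm, for every $O$, returns $\tilde C$ with $\|\tilde C-C_O\|_2\le 1/50$ with probability at least $2/3$. Let $m(d,L)$ be the maximum of $m(\psi)$ over all $(d,L)$-ansätze.

The unknown observable may include any unknown final channel. Lower bounds in this model also hold with shot noise, with random sample points, or with an unknown circuit.

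Since $C_O$ is a trigonometric polynomial of degree at most $L$ in each variable, the DFT gives $m(d,L)\le(2L+1)^d$ [1].

### B. Two gates per parameter prevent recovery

**Theorem 1 (Weakly correlated landscapes are unrecoverable).** *For every fixed $L\ge2$ and all sufficiently large $d$,*
$$m(d,L)\ \ge\ \exp(d^{\alpha}),\qquad \alpha=\max\Big\{\frac1{10},\ 1-\frac6{\sqrt L}\Big\}.$$
*The bound holds even if the cost function is promised to have standard deviation at least $1/4$.*

The promise rules out a narrow gorge. It also rules out a barren plateau, since $\sum_j\|\partial_jC\|_2^2\ge\operatorname{Var}C$. The obstruction is therefore different from the one found in [1].

The proof, in Appendix E, builds a circuit with a measurement outcome that has high entropy but is almost a deterministic function of $\theta$. Parameter space then splits into many cells, on which the observable can set the cost independently. Although single angles cannot be read accurately, sums $\sum_j\cos\theta_j$ over large groups can be, using two gates per angle.

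### C. The Fourier grid is essentially optimal

**Theorem 2 (Optimality of the DFT).** *There is a sequence $\ell_d=\exp(O(\sqrt{\log d\,\log\log d}))$ such that, for all sufficiently large $d$ and all $L\ge\ell_d$,*
$$(L/\ell_d)^d\ \le\ m(d,L)\ \le\ (2L+1)^d .$$
*The lower bound holds under the promise of Theorem 1. In particular, if $L\ge d^a$ for a fixed $a>0$, then $m(d,L)=(2L+1)^{(1-o(1))d}$.*

Thus no choice of basis, sampling scheme or tensor format improves the leading exponent of the DFT for general circuits with polynomial sharing.

The obvious construction estimates and rounds each angle separately. Some angle will lie within about $1/d$ of a rounding boundary, so this gives nothing until $L$ is of order $d$. Appendix D rounds all $d$ angles reproducibly with only $d^{o(1)}$ gates each.

### D. Landscapes without plateaus or surrogates

The observables used above have long descriptions. For circuits of polynomial size the obstruction becomes computational.

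**Theorem 3 (Average-case hardness with two gates per parameter).** *Let $f_k:\{\pm1\}^k\to\{\pm1\}$ be computable by polynomial-size quantum circuits. There is a polynomial-size $(k^{10},2)$-ansatz with a single-qubit observable whose cost function satisfies*
$$\|C-f_k\circ R\|_2\to0 ,$$
*where $R(\theta)$ is uniformly distributed on $\{\pm1\}^k$. If polynomial-size classical circuits approximate $C$ to error $\epsilon$, then such circuits compute $f_k$ on a fraction $1-\epsilon^2-o(1)$ of its inputs.*

For example, reduce the input modulo a prime of $\lfloor k/2\rfloor$ bits, and let $f_k$ say whether its discrete logarithm lies in the upper half of the range. This bit is asymptotically balanced and easy for quantum computers [12]. Predicting it with constant advantage suffices to compute discrete logarithms [13]. Unless those have polynomial-size classical circuits, we obtain landscapes of variance $1-o(1)$ with no polynomial-size surrogate of error $1/2$, whatever quantum data were collected to build it.

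Lerch *et al.* [8] construct efficient surrogates, with constant average-case error, on patches of radius $O(d^{-1/2})$. Their exponent cannot be improved, even for uncorrelated parameters.

**Theorem 4 (Larger patches are unrecoverable).** *Fix $0<a<1/2$ and $0<c<\min\{(1-2a)/6,\ 2a/3\}$. Measure errors over uniform $\theta\in[-r,r]^d$, where $r=d^{-a}$. For all sufficiently large $d$, some polynomial-size $(d,1)$-ansatz has $m(\psi)\ge\exp(d^{c})$. The conclusions of Theorem 3 also hold on this patch, with $L=1$ and $k=\lceil d^c\rceil$.*

Both theorems are proved in Appendix F.

## III. Sparse cost function recovery

### A. Narrow gorges cannot have a flat floor

In the constructions above, the probability of an outcome is close to the indicator function of a tiny cell. A limited bandwidth restricts how tiny such a cell can be.

**Theorem 5 (Uncertainty principle for narrow gorges).** *Let $p$ be a trigonometric polynomial in $d$ variables, of degree at most $L$ in each, with $0\le p\le1$ and mean $\int p=e^{-K}$, where $K>0$. Then*
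$$\frac{\int p^2}{\int p}\ \le\ \exp\!\Big(-K\,e^{-21-56L\sqrt{d/K}}\Big).$$

For an indicator function the ratio would be $1$. If $L$ is fixed and $K$ is proportional to $d$, the ratio is exponentially small. Almost all the mass of the gorge then lies where $p$ itself is exponentially small. The proof is in Appendix G.

### B. Does every ansatz have a sparse basis?

**Theorem 6 (Every weakly correlated ansatz is compressible).** *For all sufficiently large $d$, every $L\ge1$ and every $\epsilon\ge e^{-d^{1/3}}$, each $(d,L)$-ansatz has an orthonormal set of*
$$D\le\exp\!\big(O(L^2d/\log^2d)\big)$$
*functions whose span is within $\epsilon$ of every $C_O$. Each $C_O$ can be recovered to error $3\epsilon$, with probability at least $2/3$, from single shots at $\lceil D/\epsilon^2\rceil$ uniformly random points.*

The proof is in Appendix H. Together with Theorem 1, it gives for every fixed $L\ge2$ and large $d$
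$$d^{\,1-6/\sqrt L}\ \le\ \log m(d,L)\ \le\ O\!\left(\frac{L^2d}{\log^2d}\right).$$
Together with Theorem 2, it locates the onset of fully exponential cost. We have $m(d,L)=e^{o(d)}$ whenever $L=o(\log d)$, whereas $m(d,L)\ge2^d$ for some $L=d^{o(1)}$.

## IV. Discussion

Embedding a classically hard function in a quantum model is a familiar way to prevent dequantisation [3, 14, 15]. To our knowledge, earlier constructions do not achieve this with continuous, uniformly random angles that each enter a bounded number of gates. Wang, Du and Tao [11] give exponential sample lower bounds for independent angles. Their bounds concern random noisy samples and an accuracy tied to the mean square of the cost function, whereas ours allow exact queries and constant error. Hardness on small boxes inside a patch is reported in [16], while Theorem 4 concerns typical points of the whole patch.

The proofs draw on several older ideas.

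- Stable rounding by correlated sampling is due to Kindler, O'Donnell, Rao and Wigderson [17], and is related to replicable estimation in [18]. Our version uses Poisson races [19] and weights like those of Ruelle's cascades [20], arranged so that few measurements determine the result. An overhead of the same form as $\ell_d$ arises in a recursive tiling of Naor and Regev [21].
- The states in Lemma 9 are in the spirit of squeezed and error-corrected metrology [22, 23].
- Theorem 5 combines Knothe's map, as used in transport inequalities [24, 25], with the logarithmic integral [26].
- The basis in Theorem 6 resembles the eigentasks of [27]. We count its elements with the trace method of Arora, Barak and Steurer [28].

The results have limits. The hard circuits are purpose-built, and the fixed gates in the proofs of Theorems 1 and 2 need not have polynomial size. They do not contradict the sparsity observed for shallow QAOA in [1]. The basis in Theorem 6 depends on the ansatz, and we give no efficient way to compute it. We leave open whether $e^{o(d)}$ samples suffice for an unknown ansatz with bounded sharing, and whether $\log m(d,L)\le d^{1-c(L)}$ for some $c(L)>0$.

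## V. Conclusion

Correlating the parameters and avoiding barren plateaus do not make a landscape recoverable. Bounded sharing always permits a saving over the Fourier grid, but the remaining cost can be stretched-exponential already with two gates per parameter. With polynomial sharing the grid is essentially optimal. Efficient recovery of ansätze such as QAOA must therefore rest on further structure in their gates or observables.

## References

[1] E. Fontana, I. Rungger, R. Duncan and C. Cîrstoiu, arXiv:2208.05958.
[2] F. J. Schreiber, J. Eisert and J. J. Meyer, Phys. Rev. Lett. 131, 100803 (2023).
[3] M. Cerezo *et al.*, arXiv:2312.09121.
[4] H.-Y. Huang, S. Chen and J. Preskill, PRX Quantum 4, 040337 (2023).
[5] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange and J. Li, arXiv:2409.03684.
[6] E. Fontana, M. S. Rudolph, R. Duncan, I. Rungger and C. Cîrstoiu, arXiv:2306.05400.
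[7] A. Angrisani *et al.*, arXiv:2409.01706.
[8] S. Lerch *et al.*, arXiv:2411.19896.
[9] T. Hao, Z. He, R. Shaydulin, M. Pistoia and S. Tannu, arXiv:2405.10941.
[10] S. Shin, R. Sweke and J. Eisert, arXiv:2611.35116.
[11] X. Wang, Y. Du and D. Tao, arXiv:2608.02325.
[12] P. W. Shor, SIAM J. Comput. 26, 1484 (1997).
[13] M. Blum and S. Micali, SIAM J. Comput. 13, 850 (1984).
[14] Y. Liu, S. Arunachalam and K. Temme, Nat. Phys. 17, 1013 (2021).
[15] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas and V. Dunjko, arXiv:2406.07072.
[16] S. Senge, arXiv:2612.01141, Section 10.30.8.
[17] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, *Spherical cubes and rounding in high dimensions*, FOCS (2008).
[18] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye, *Replicability in high dimensional statistics*, FOCS (2024).
[19] C. T. Li and A. El Gamal, IEEE Trans. Inf. Theory 64, 6967 (2018).
[20] D. Ruelle, Commun. Math. Phys. 108, 225 (1987).
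[21] A. Naor and O. Regev, *An integer parallelotope with small surface area*, J. Funct. Anal. (2023).
[22] D. Ulam-Orgikh and M. Kitagawa, Phys. Rev. A 64, 052106 (2001).
[23] S. Zhou and L. Jiang, PRX Quantum 2, 010343 (2021).
[24] H. Knothe, Michigan Math. J. 4, 39 (1957).
[25] M. Talagrand, Geom. Funct. Anal. 6, 587 (1996).
[26] P. Koosis, *The Logarithmic Integral I* (Cambridge University Press, 1988), Chapter III.
[27] F. Hu *et al.*, Phys. Rev. X 13, 041020 (2023).
[28] S. Arora, B. Barak and D. Steurer, *Subexponential algorithms for Unique Games and related problems*, FOCS (2010).
[29] J. Haah, Quantum 3, 190 (2019).
[30] G. Brassard, P. Høyer, M. Mosca and A. Tapp, arXiv:quant-ph/0005055.

# APPENDIX

## A. Notation and conventions

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals over $\mathbb T^d$ use the uniform probability measure, and logarithms are natural unless marked. Intermediate measurements and classical processing can be deferred and absorbed into the fixed gates, so we use them freely.

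For $\phi\in\mathbb T^k$, a *pass of strength $W$* is the unitary
$$|\lambda\rangle\mapsto e^{i\lambda\cdot\phi}|\lambda\rangle,\qquad\lambda\in\{-W,\dots,W\}^k .$$
We first design algorithms in terms of passes, and then implement the passes with rotation gates.

## B. From reproducible outcomes to sample lower bounds

The next lemma holds for any distribution of $\theta$, with $\|\cdot\|_2$ taken in that distribution. Put $\delta_0=1/40000$.

**Lemma 7.** *Suppose that measuring a register of $\psi(\theta)$ gives $Y\in\mathcal Y$. Suppose that a function $R(\theta)\in\mathcal Y\cup\{\perp\}$ satisfies*
$$\Pr[Y=R(\theta)]\ge1-\delta_0,\qquad\Pr[R(\theta)=y]\le\omega\quad\text{for all }y\in\mathcal Y .$$
*If $\omega$ is below an absolute constant, then $m(\psi)\ge1/(8\omega)$. This remains true under the promise that $C_O$ has standard deviation at least $1/4$.*

*Proof.* Choose an even integer $\nu\in[1/(4\omega),1/(3\omega)]$. Since $2\nu\omega<1-\delta_0\le\Pr[R\ne\perp]$, we can greedily form disjoint sets $\mathcal Y_1,\dots,\mathcal Y_\nu$ with
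$$w_i=\Pr[R\in\mathcal Y_i]\in[\omega,2\omega).$$
For $u\in[-1,1]^\nu$, let $O_u$ take the value $u_i$ on outcomes in $\mathcal Y_i$ and $0$ on all others. Call its cost function $C_u$. Let $H_u$ equal $u_i$ on the cell $\{R\in\mathcal Y_i\}$ and $0$ elsewhere. Then $|C_u-H_u|\le2\Pr[Y\ne R\mid\theta]$, so
$$\|C_u-H_u\|_2\le2\sqrt{\delta_0}=0.01 .$$
If $\|\tilde C-C_u\|_2\le0.02$, the cell averages $\hat u_i$ of $\tilde C$ satisfy $\omega|\hat u-u|^2\le0.03^2$. Hence $|\hat u-u|\le0.06\sqrt\nu$.

Draw $u$ uniformly, and fix the coins of an algorithm that makes at most $\nu/2$ queries. Each answer is a known linear functional of $u$. By orthogonalising and giving away extra information, we may assume that the algorithm learns exactly $\nu/2$ adaptively chosen orthonormal coordinates $u'$. Complete the basis, depending on $u'$, and call the remaining coordinates $u''$.

By Fubini's theorem, applied after each query, $u\mapsto(u',u'')$ preserves volume. Always $|u'|\le\sqrt\nu$, and success confines $u''$ to a ball of radius $0.06\sqrt\nu$ determined by $u'$. A ball of radius $\varrho$ in $\mathbb R^{l}$ has volume at most $(2\pi e\varrho^2/l)^{l/2}$. The success probability is therefore at most
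$$2^{-\nu}(4\pi e)^{\nu/4}(4\pi e\cdot0.06^2)^{\nu/4}=(0.06\pi e)^{\nu/2},$$
which tends to zero.

Finally, by Chebyshev's inequality, with probability tending to one we have $\sum_iw_iu_i=o(1)$ and $\sum_iw_iu_i^2\ge1/12-o(1)$. The standard deviation of $C_u$ is then at least $12^{-1/2}-0.01-o(1)>1/4$. ∎

## C. Implementing passes with few gates

We use a standard factorisation from quantum signal processing (compare [29]).

**Lemma 8.** *Let $\chi(z)=\sum_{l=0}^{t}v_lz^l$ be a unit vector whenever $|z|=1$. Then $e^{-it\theta/2}\chi(e^{i\theta})$ can be prepared with $t$ gates $e^{-i\theta Z/2}$. The same $t$ gates suffice for a family of such polynomials selected coherently by a control register.*

*Proof.* For $t\ge1$, the coefficient of $z^t$ in $\|\chi\|^2=1$ gives $v_0\perp v_t$. Let $\Pi$ project onto the span of $v_t$. Then $(1-\Pi+z^{-1}\Pi)\chi$ is a unit-norm polynomial of degree at most $t-1$, which we prepare by induction.

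Next flip an ancilla conditioned on $\Pi$, rotate it by $e^{-i\theta Z/2}$, and flip it back. This applies $e^{-i\theta/2}(1-\Pi+e^{i\theta}\Pi)$. For a family, only the fixed gates need to be controlled. ∎

Taking $\chi=z^{\lambda_j+W}$ shows that a pass on $\phi=\theta$ costs $2W$ gates per parameter. The next lemma makes the cost independent of $W$ when $\phi$ consists of collective variables.

**Lemma 9.** *Fix an integer $\mu\ge3$. Split $kn$ parameters into groups $B_1,\dots,B_k$ of size $n$, and put*
$$\phi_i=\sqrt{2/n}\sum_{j\in B_i}\cos\theta_j,\qquad\kappa_0=W\sqrt{2/n}.$$
*If $\kappa_0\le1/4$, a pass of strength $W$ on $\phi$ can be implemented with error $O(\sqrt{kn\kappa_0^\mu})$, uniformly in $\theta$, using $2(\mu-1)$ gates per parameter. For $\mu=3$, two gates per parameter suffice.*

*Proof.* For $|\kappa|\le\kappa_0$ we construct unit vectors with
$$\langle\chi_0(\theta)|\chi_\kappa(\theta)\rangle=e^{i\kappa\cos\theta}+O(\kappa_0^\mu).\tag{C1}$$

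For $\mu=3$, put $s=\sqrt{\kappa_0}$, $c=\sqrt{1-s^2}$ and $g=\kappa/(sc)$, so that $|g|\le s/c<0.6$. Define
$$\chi_\kappa(\theta)=\big(c+igs\cos\theta,\ \ \sqrt{1-g^2}\,s\cos\theta,\ \ s\sin\theta\big).$$
This is a unit vector with frequencies $-1,0,1$, so Lemma 8 prepares it with two gates. Its overlap with $\chi_0$ is
$$1+i\kappa\cos\theta-\big(1-\sqrt{1-g^2}\big)s^2\cos^2\theta .$$
Since $(1-\sqrt{1-g^2})s^2=\kappa^2/2+O(\kappa_0^3)$, equation (C1) follows.

For general $\mu$, put
$$F_\kappa(\theta)=\frac1{1+|\kappa|^\mu}\sum_{l<\mu}\frac{(i\kappa\cos\theta)^l}{l!}.$$
Taylor's theorem gives $|F_\kappa|\le1$ and $F_\kappa=e^{i\kappa\cos\theta}+O(\kappa_0^\mu)$. By the Fejér–Riesz theorem, $1-|F_\kappa|^2=|\tilde F_\kappa|^2$ for a trigonometric polynomial $\tilde F_\kappa$ with frequencies in $[-(\mu-1),\mu-1]$. Take $\chi_\kappa=(F_\kappa,\tilde F_\kappa)$. Then $\chi_0=(1,0)$, so (C1) holds, and Lemma 8 uses $2(\mu-1)$ gates.

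Now, controlled on $\lambda$, prepare $\chi_\kappa(\theta_j)$ on a fresh ancilla for each $j\in B_i$, with $\kappa=\lambda_i\sqrt{2/n}$. All overlaps have modulus at most one. The ancilla state therefore has overlap $e^{i\lambda\cdot\phi}+O(kn\kappa_0^\mu)$ with $\bigotimes_j\chi_0(\theta_j)$, and so is within $O(\sqrt{kn\kappa_0^\mu})$ of
$$e^{i\lambda\cdot\phi}\bigotimes_j\chi_0(\theta_j).$$
The tensor product does not depend on $\lambda$ and can be discarded. The operation is diagonal in $\lambda$, so the error bound also holds for superpositions and entangled inputs. ∎

**Lemma 10.** *Let $0<\sigma\le\pi$. Consider a family of vectors $a\in\{0,\pm1\}^k$ such that each coordinate lies in the support of at most $J$ of them. One pass of strength $O(J\log k/\sigma)$ estimates every $a\cdot\phi$ modulo $2\pi$ to accuracy $\sigma$. Each estimate fails with probability at most $k^{-3}$.*

*Proof.* Let $T$ be the least power of two above $6\pi/\sigma$. For each $a$, prepare $O(\log k)$ registers in the uniform superposition over $t\in\{0,\dots,T-1\}$. Compute $\lambda$ as the sum of $ta$ over all registers, apply the pass, and uncompute $\lambda$. Each register acquires the phases $e^{it\,a\cdot\phi}$.

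A Fourier measurement estimates $a\cdot\phi$ within $2\pi/T$ with probability at least $8/\pi^2$ [30]. By Hoeffding's inequality, a majority of the estimates for $a$ are this accurate, except with probability $k^{-3}$. Output an estimate that is within $4\pi/T$ of a majority. Its error is at most $6\pi/T$. ∎

## D. Rounding algorithm

**Proposition 11 (Reproducible rounding).** *Fix $\delta\in(0,1)$ and let $k$ be sufficiently large. Let $Q\ge4$ and $1\le h\le\log_2k$ be integers, and put $\beta=\lceil3\log_2k\rceil$. There are a random map $R:\mathbb T^k\to\mathbb Z_Q^k$ and an algorithm, built from the same random choices, that makes $h$ passes of strength*
$$W=O\big(Q\,k^{1/h}\beta^{h+2}/\delta\big).$$
*For every $\phi$, with probability at least $1-\delta$, the algorithm outputs $R(\phi)$ and each coordinate of $2\pi R(\phi)/Q$ is within $2\pi/Q$ of the corresponding coordinate of $\phi$.*

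*Proof.* Put $x=Q\phi/2\pi\in(\mathbb R/Q\mathbb Z)^k$ and $b=\lceil k^{1/h}\rceil$. Form a tree whose nodes at level $\ell$ are consecutive blocks of $b^\ell$ coordinates, the last block possibly shorter. The leaves are at level $0$ and the root is at level $h$. A *label* of a node $v$ is an element of $\mathbb Z_Q^v$.

**1. The map.** We assign a probability distribution $q_v$ on labels to each node below the root. At a leaf,
$$q_j(y)\propto e^{-\beta\operatorname{dist}(y,x_j)^2}.$$
For every other node $v$ and label $y$, draw an independent unit-rate Poisson process $\Gamma_{v,y,1}<\Gamma_{v,y,2}<\cdots$. These processes do not depend on $x$. Let $P_v$ be the product of the distributions of the children of $v$. Define
$$q_v(y)\propto P_v(y)^\beta\sum_i\Gamma_{v,y,i}^{-\beta},\qquad R=\arg\max_y\frac{P_{\rm root}(y)}{\Gamma_{{\rm root},y,1}}.$$

**2. Its distribution.** Fix $x$ and condition on the levels below $v$. The points $\Gamma_{v,y,i}/P_v(y)$, marked by $y$, form a unit-rate Poisson process $T_1<T_2<\cdots$. Its marks $Y_i$ are independent, have law $P_v$, and are independent of the times. At the root $R=Y_1$. At other internal nodes,
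$$q_v=\frac{\sum_iT_i^{-\beta}\,\mathbf 1_{Y_i}}{\sum_iT_i^{-\beta}} .$$
Thus $q_v$ has conditional mean $P_v$, and the nodes of one level are conditionally independent. By downward induction on $\ell<h$, the law of $R$ given the levels up to $\ell$ is the product of the $q_v$ at level $\ell$.

In particular $R_j$ has law $q_j$. The nearest integer to $x_j$ has weight at least $e^{-\beta/4}$, and those at distance more than $1$ have total weight at most $3e^{-\beta}$. Hence, with probability $1-o(1)$,
$$\operatorname{dist}(R_j,x_j)\le1\quad\text{for all }j.\tag{D1}$$

**3. Few labels compete with $R$.** Let $v$ be an internal node below the root, and let $\zeta_v$ be the mass of $q_v$ outside its $\beta$ heaviest labels. The ratio $T_1/T_i$ is distributed as the minimum of $i-1$ independent uniform variables. Therefore
$$\mathbb E\zeta_v\le\sum_{i>\beta}\mathbb E\Big(\frac{T_1}{T_i}\Big)^{\beta}=\sum_{l\ge2\beta}\binom l\beta^{-1}=\frac{\beta}{\beta-1}\binom{2\beta-1}{\beta-1}^{-1}\le4k^{-3}.$$
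Write $R_v$ for the restriction of $R$ to $v$, and consider the event
$$\#\{y:\ q_v(y)\ge q_v(R_v)/e\}\le\beta.\tag{D2}$$
If it fails, the $(\beta+1)$-th largest mass is at least $q_v(R_v)/e$. That mass is at most $\zeta_v$, so $q_v(R_v)\le e\zeta_v$. Given $q_v$, the label $R_v$ has law $q_v$, so this has probability at most $(1+e\beta)\zeta_v$. There are at most $hk$ nodes below the root. Hence (D2) holds at all the internal ones with probability $1-o(1)$.

At the root, $T_1/T_2$ is uniform on $[0,1]$. With probability at least $1-\delta/4$,
$$\log(T_2/T_1)>\delta/4.\tag{D3}$$

**4. The scores are linear.** Suppose $z\in\mathbb Z_Q^k$ is known and $x=z+\xi$ with all $|\xi_j|\le3/4$. Consider labels $y=z+a$ with $a\in\{0,\pm1\}^v$. Since $Q\ge4$,
$$-\operatorname{dist}(y_j,x_j)^2=2a_j\xi_j-a_j^2-\xi_j^2 .$$
Define the *score* of $y$ as $\log q_v(y)$ below the root, and as $\log(P_{\rm root}(y)/\Gamma_{{\rm root},y,1})$ at the root. By induction, the score at level $\ell$ is
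$$2\beta^{\min(\ell+1,h)}\,a\cdot\xi\ +\ (\text{a known function of }a)\ +\ (\text{a term independent of }a).\tag{D4}$$
All normalisation constants belong to the last term, which does not affect comparisons between labels.

**5. The algorithm.** Put $\rho=\delta/(16b\beta^h)$.

> **Algorithm 1: Round**
>
> 1. With one pass, estimate every $x_j$ to accuracy $\rho$. Let $z_j$ be the integer nearest to the estimate. Give leaf $j$ the list $\{z_j-1,z_j,z_j+1\}$.
> 2. For $\ell=1,\dots,h-1$, do the following.
>    - At each node of level $\ell$, form all concatenations of labels from the children's lists. Estimate $a\cdot\xi$ by adding the children's estimates. Keep up to $\beta$ labels with the highest estimated scores.
>    - With one pass for the whole level, estimate $a\cdot\xi$ to accuracy $\rho$ for every label kept.
> 3. At the root, form the concatenations in the same way. Output the one with the highest estimated score.

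We apply Lemma 10 with $J=\beta$ and $\sigma=2\pi\rho/Q$, which gives the stated strength. With probability $1-o(1)$, all of the at most $\beta hk$ estimates succeed. Assume this, together with (D1)–(D3).

A sum of the children's estimates has error at most $b\rho$. A pass determines $a\cdot\xi$ only modulo $Q$, but this earlier estimate fixes the multiple of $Q$. By (D4), every estimated score has error at most $2\beta^hb\rho=\delta/8$, up to a constant common to the node.

By (D1), each leaf list contains $R_j$. Suppose that the children's lists contain the restrictions of $R$, so that $R_v$ is among the concatenations. Any label whose estimated score is at least that of $R_v$ has true score at least that of $R_v$ minus $\delta/4$. By (D2) there are at most $\beta$ such labels, including $R_v$ itself. So $R_v$ is kept.

At the root, (D3) says that the score of $R$ exceeds every other score by more than $\delta/4$. The output is therefore $R$. The total failure probability is at most $\delta/4+o(1)\le\delta$. ∎

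## E. Proofs of Theorems 1 and 2

In both proofs we apply Proposition 11 with $\delta=\delta_0/2$. By averaging, we fix the Poisson processes so that the success probability, taken over $\theta$ and the measurements, is at least $1-\delta_0/2$. We set $R=\perp$ wherever (D1) fails. The event $R=y$ then confines each $\phi_i$ to an arc of length $4\pi/Q$.

*Proof of Theorem 1.* Fix integers $h\ge1$ and $\mu\ge3$, and a number
$$0<\gamma<\frac{\mu-2}{\mu}\cdot\frac h{h+2}.\tag{E1}$$
Take $k=\lceil d^\gamma\rceil$, $n=\lfloor d/k\rfloor$ and $Q=16$. Run Algorithm 1 on the collective variables of Lemma 9. The passes have strength $W\le k^{1/h+o(1)}$, so by (E1)
$$kn\kappa_0^\mu\le d^{\,1+\gamma\mu/h-(1-\gamma)\mu/2+o(1)}\to0 .$$
Implementing the $h$ passes by Lemma 9 thus changes the success probability by $o(1)$.

The $\phi_i$ are independent and converge in law to a standard Gaussian. Modulo $2\pi$, that Gaussian has density below $0.4$. For large $n$, every arc of length $\pi/4$ therefore has probability at most $1/2$. Lemma 7 with $\omega=2^{-k}$ gives $m(\psi)\ge2^k/8$.

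With $h=1$ and $\mu=3$, the ansatz uses two gates per parameter, and the bound in (E1) is $1/9>1/10$. For $L>36$, take $h=\lfloor\sqrt{L/2}\rfloor$ and $\mu=h+1$. This uses $2h^2\le L$ gates per parameter, and the bound in (E1) is
$$\frac{h(h-1)}{(h+1)(h+2)}>1-\frac4{h+2}>1-\frac6{\sqrt L}.$$
For every $L\ge2$, one of these two choices allows $\gamma>\alpha$, which proves the theorem. ∎

*Proof of Theorem 2.* Take $k=d$, $\phi=\theta$ and $h=\lceil\sqrt{\log d/\log\log d}\rceil$. Implement the passes exactly by Lemma 8. The number of gates per parameter is $2hW\le Q\ell'$, where
$$\ell'=O\big(h\,d^{1/h}\beta^{h+2}\big)=\exp\big(O(\sqrt{\log d\log\log d})\big).$$
Put $\ell_d=8\ell'$ and $Q=\lfloor L/\ell'\rfloor\ge8$. Lemma 7 with $\omega=(2/Q)^d$ gives
$$m(d,L)\ge\tfrac18(Q/2)^d\ge(Q/4)^d\ge(L/\ell_d)^d .$$
The upper bound is the DFT. ∎

## F. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take $n=k^9$ and the variables $\phi_i$ of Lemma 9. Put $R_i=\operatorname{sign}\sin\phi_i$. Adding $\pi$ to all parameters in $B_i$ flips $R_i$, so $R$ is uniform.

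Let $\sigma=1/(k\log k)$. Use Chebyshev's inequality for $|\phi_i|>k$, and the Berry–Esseen theorem on the remaining $O(k)$ intervals. This gives
$$\Pr[\operatorname{dist}(\phi_i,\pi\mathbb Z)\le\sigma]=O\big(k^{-2}+\sigma+k/\sqrt n\big)=o(1/k).\tag{F1}$$
By Lemma 10, one pass of strength $W=O(k\log^2k)$ therefore finds $R$ with probability $1-o(1)$.

Implement this pass by Lemma 9 with $\mu=3$. The error vanishes, since
$$kn\kappa_0^3=O(kW^3/\sqrt n)=O(k^{-1/2}\log^6k).$$
The fixed gates have polynomial size. They consist of arithmetic, Fourier transforms, and constant-size unitaries controlled on one of $2W+1$ values. Now evaluate $f_k$ on the outcome with error $o(1)$, and measure $Z$ on the output qubit. Then $\|C-f_k\circ R\|_2\to0$.

Suppose that a classical circuit $\tilde C$ has $\|\tilde C-C\|_2\le\epsilon$. Given a uniform $y\in\{\pm1\}^k$, draw a uniform $\theta$ and flip each group with $R_i\ne y_i$. The resulting $\theta$ is uniform and has $R(\theta)=y$. By Markov's inequality,
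$$\Pr[\operatorname{sign}\tilde C(\theta)\ne f_k(y)]\le(\epsilon+o(1))^2.$$
By (F1), polynomially many bits of $\theta$ suffice to carry this out with additional error $o(1)$. Fixing the best random bits gives the required circuit. ∎

*Proof of Theorem 4.* Write $s_j=\sin(\theta_j/2)$ and $c_j=\cos(\theta_j/2)$. For $|g|\le1/2$, Lemma 8 prepares the unit vector
$$\chi_g(\theta_j)=\big(c_j+igs_j,\ \sqrt{1-g^2}\,s_j\big)$$
with one gate. For $|\theta_j|\le r$,
$$\langle\chi_0|\chi_g\rangle=1+igs_jc_j-\big(1-\sqrt{1-g^2}\big)s_j^2=e^{igs_jc_j}+O\big(g^2r^2(g^2+r^2)\big).$$

Take $k=\lceil d^\gamma\rceil$ with $0<\gamma<\min\{(1-2a)/6,\ 2a/3\}$, and $n=\lfloor d/k\rfloor$. Let $\tau=\Theta(r)$ be the standard deviation of $s_jc_j$, and put
$$\phi_i=\frac1{\tau\sqrt n}\sum_{j\in B_i}s_jc_j .$$
Choosing $g=\lambda_i/(\tau\sqrt n)=o(1)$ implements a pass of strength $W=O(k\log^2k)$, exactly as in Lemma 9. The total error in the overlap is
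$$O\Big(kW^2\Big(\frac{W^2}{nr^2}+r^2\Big)\Big)\le\Big(\frac{k^6}{dr^2}+k^3r^2\Big)d^{o(1)}\to0 .$$

The variables $s_jc_j/\tau$ are symmetric and uniformly bounded, and $n\ge k^5$ for large $d$. So (F1) still holds. Negating the parameters in $B_i$ flips $R_i$. The proof of Theorem 3 now applies unchanged, and $\gamma=c$ gives the second claim. Taking $\gamma>c$ and $\omega=2^{-k}$ in Lemma 7 gives the first. ∎

## G. Proof of Theorem 5

By continuity we may assume $p>0$, replacing $p$ by $(1-\eta)p+\eta$ and letting $\eta\to0$. Define $A$ and $K'$ by
$$\int p^2=e^{-K'},\qquad K'=K+A .$$
Then $0<A<K'$. We must show that $A\ge Ke^{-21-56L\sqrt{d/K}}$.

Let $X$ have density $w=e^{K'}p^2\le e^{K'}$. Since $\mathbb E[1/p(X)]=e^A$, Jensen's inequality gives
$$\mathbb E\log p(X)\ge-A.\tag{G1}$$

**1. A direction in which $p$ decays.** Identify $\mathbb T^d$ with $[0,2\pi]^d$. Factor $w=\prod_jw_j(x_j\mid x_{<j})$ into conditional densities relative to the uniform measure. Define
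$$v_j(x)=\int_0^{x_j}\big(w_j(y\mid x_{<j})-1\big)\,dy .$$
Let $\Delta_j(x_{<j})$ be the relative entropy of $w_j$ with respect to the uniform measure. Pinsker's inequality gives $|v_j|\le\pi\sqrt{2\Delta_j}$. The chain rule gives $\sum_j\mathbb E\Delta_j=\int w\log w\le K'$. By Cauchy–Schwarz,
$$\mathbb E\sum_j|v_j(X)|\le\pi\sqrt{2dK'}.\tag{G2}$$

For $t\in[0,1]$, the map $x\mapsto x+tv(x)$ is a triangular bijection of the cube. Its Jacobian is $\prod_j(1-t+tw_j)\ge w^t$. Therefore
$$e^{-K}\ge\int p(x+tv(x))\,w(x)^t\ge e^{-(1-t)K'}\,\mathbb E\,p(X+tv(X)),$$
and Jensen's inequality gives
$$\mathbb E\log p(X+tv(X))\le A-tK'.\tag{G3}$$

**2. The decay cannot start abruptly.** Fix $x$ and let $F(z)=p(x+zv(x))$. This is a finite sum of exponentials $e^{i\omega z}$ with $|\omega|\le\tau:=L\sum_j|v_j(x)|$. Hence $e^{i\tau z}F(z)$ is bounded and analytic in the upper half-plane.

The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values [26]. Using also $F(\bar z)=\overline{F(z)}$, we get for every non-real $z$
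$$\log|F(z)|\le|\operatorname{Im}z|\Big(\tau+\frac1\pi\int_{\mathbb R}\frac{\log F(t)}{|z-t|^2}\,dt\Big).$$
Let $|z|=s<1$. We have $\log F\le0$ on $\mathbb R$, and $|z-t|\le2t$ for $t\ge s$. So the bracket is at most
$$\tau+\frac1{4\pi}\int_s^1\frac{\log F(t)}{t^2}\,dt .$$
The function $\log|F|$ is subharmonic, and $|\operatorname{Im}z|$ has mean $2s/\pi$ on the circle $|z|=s$. Thus
$$\log p(x)\le\frac{2s}\pi\Big(\tau+\frac1{4\pi}\int_s^1\frac{\log p(x+tv(x))}{t^2}\,dt\Big).$$

**3. Averaging.** Take $x=X$ and insert (G1)–(G3):
$$-A\le\frac{2s}\pi\Big(\pi L\sqrt{2dK'}+\frac1{4\pi}\Big(\frac As-K'\log\frac1s\Big)\Big).$$
With $s=A/K'$ this rearranges to
$$\log\frac{K'}A\le2\pi^2+1+4\sqrt2\,\pi^2L\sqrt{d/K'}\le21+56L\sqrt{d/K}.$$
Since $K'\ge K$, the theorem follows. ∎

## H. Proof of Theorem 6

**1. The basis.** Let $\bar\rho=\int|\psi(x)\rangle\langle\psi(x)|$. Every $\psi(x)$ lies in its support, on which we take inverses. Put
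$$E_x=\bar\rho^{-1/4}|\psi(x)\rangle\langle\psi(x)|\bar\rho^{-1/4},\qquad G(x,y)=\operatorname{tr}[E_xE_y]=\big|\langle\psi(x)|\bar\rho^{-1/2}|\psi(y)\rangle\big|^2 .$$
The kernel $G$ is symmetric and nonnegative, has degree at most $L$ in each variable, and satisfies $\int G(x,y)\,dy=1$. For fixed $y$, its Fourier coefficients in $x$ have modulus at most one. Hence $G\le B:=(2L+1)^d$.

Let $\mathcal E$ send a Hermitian matrix $H$ to the function $x\mapsto\operatorname{tr}[E_xH]$. As an integral operator, $G=\mathcal E\mathcal E^*$. Moreover
$$C_O=\mathcal E(\bar\rho^{1/4}O\bar\rho^{1/4}),$$
and by Hölder's inequality the argument has Hilbert–Schmidt norm at most one. So $C_O$ is within $\epsilon$ of the span of the eigenfunctions of $G$ with eigenvalue above $\epsilon^2$. Let $\varphi_1,\dots,\varphi_D$ be a real orthonormal basis of this span.

**2. Small sets expand.** Put $K_0=\lceil(224L/\log d)^2d\rceil$. Let $S$ have measure $0<|S|\le e^{-K_0}$. The polynomial $p=G\mathbf 1_S$ takes values in $[0,1]$ and has mean $|S|$. Since $56L\sqrt{d/K_0}\le\frac14\log d$, Theorem 5 gives, for large $d$,
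$$\|G\mathbf 1_S\|_2^2\le\exp\big(-e^{-21}K_0d^{-1/4}\big)|S|\le e^{-L^2d^{2/3}}|S| .$$

Let $g\le B$ be a probability density. The part of $g$ where $g\le e^{K_0}$ has norm at most $e^{K_0/2}$, and $G$ is a contraction. Split the rest into the sets $S_j=\{e^j<g\le e^{j+1}\}$ for integers $K_0\le j\le\log B$. Each has measure at most $e^{-K_0}$, and $\sum_je^{2j}|S_j|\le\|g\|_2^2$. By positivity of the kernel and Cauchy–Schwarz,
$$\|Gg\|_2\le e^{K_0/2}+e\sqrt{\log B}\;e^{-L^2d^{2/3}/2}\,\|g\|_2\le e^{K_0/2}+e^{-L\sqrt d}\,\|g\|_2 .$$
The last step holds for large $d$, uniformly in $L$, because $\log B\le2Ld$.

**3. Counting eigenvalues.** Start from $g=G(\cdot,y)$, for which $\|g\|_2\le\sqrt B\le e^{Ld}$. Every iterate is again a density bounded by $B$. After $t=\lceil\sqrt d\rceil$ steps we get $\|G^tg\|_2\le3e^{K_0/2}$. Squaring and averaging over $y$ gives $\operatorname{tr}G^{2t+2}\le9e^{K_0}$. Hence
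$$D\le9e^{K_0}\epsilon^{-4t-4}\le\exp\big(K_0+O(d^{5/6})\big)=\exp\big(O(L^2d/\log^2d)\big).$$

**4. Recovery.** Measure $O$ once at each of $m$ independent uniform points $\theta^{(i)}$, with outcomes $o_i\in[-1,1]$. The average
$$\hat c_l=\frac1m\sum_io_i\,\varphi_l(\theta^{(i)})$$
is an unbiased estimate of $\int C_O\varphi_l$, with variance at most $1/m$. Thus $\tilde C=\sum_l\hat c_l\varphi_l$ satisfies
$$\mathbb E\|\tilde C-C_O\|_2^2\le\epsilon^2+D/m .$$
For $m\ge D/\epsilon^2$, Markov's inequality gives error at most $3\epsilon$ with probability at least $7/9$. ∎
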